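# Repeat and Shuffle: $d^{1/60}$ Copies of Any Matrix in $SO(d)$ Take Only $O(d^2)$ Plane Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A generic matrix $U\in SO(d)$ needs $d(d-1)/2$ plane rotations, so $k$ copies of it might be expected to need $k$ times as many. We prove that for $k\le d^{1/60}$ the matrix $\operatorname{diag}(U,\dots,U)$ is exactly a product of $O(d^2)$ rotations, with no extra coordinates. More generally, consider Group-and-Shuffle ($\mathcal{GS}$) matrices with orthogonal blocks of size at most $b$ and suitably chosen fixed permutations. For $k\le(d/b)^{1/60}$, representing $k$ copies of an arbitrary orthogonal $U$ takes $\Theta(d/(kb))$ factors, which matches the parameter count. When $k$ exceeds a sufficiently large power of $d/b$, depending on $\varepsilon$, $O_\varepsilon((d/b)^{2/3+\varepsilon})$ factors suffice. Both results follow from a theorem that carries the saving of a bilinear matrix multiplication algorithm over to orthogonal blocks, once $d$ is large compared with the algorithm's size and coefficients. The bounds are asymptotic and do not count the work of computing the blocks from $U$.

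## 1. Introduction

Gorbunov et al. [2024] parametrize orthogonal matrices by alternating permutations with block-diagonal factors whose blocks are orthogonal. They show that for two factors this restriction on the blocks excludes no orthogonal matrix of the class, and they ask about longer products. Aliev and Rakhuba [2026] prove the same statement for three factors.

Behind this lies a quantitative question: how much of the efficiency of general linear algorithms survives when every step must be orthogonal? Some of it is lost. The Fourier transform needs $\Omega(n\log n)$ rotations [Ailon, 2013], while unrestricted circuits can do better (see the discussion in Ailon [2026]).

We study the question for a repeated block $\operatorname{diag}(U,\dots,U)$, which equals $U\otimes I_k$ up to a perfect shuffle. This is the matrix of a block-diagonal adapter with shared weights, and of a $1\times1$ convolution. Rectangular matrix multiplication applies $U$ to polynomially many vectors at about the cost of one, but it relies on cancellations between large intermediate values. Orthogonal factors produce no such values. We show that the full saving is nevertheless available for polynomially many copies.

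The paper proves the following.

- **An optimal factorization.** For $k\le(d/b)^{1/60}$, one orthogonal $\mathcal{GS}$-class with $O(d/(kb))$ factors and $O(d^2)$ parameters contains every $U\otimes I_k$. Both counts are optimal up to an absolute constant (Theorem 1).
- **A bound for many copies.** For $k\ge(d/b)^{C_\varepsilon}$, the number of factors is $O_\varepsilon((d/b)^{2/3+\varepsilon})$ (Theorem 2).
- **A transfer theorem.** For sufficiently large $d/b$, the saving of any fixed bilinear algorithm can be realized with orthogonal blocks, up to an absolute constant (Theorem 3 with $\ell=1$).

Throughout, $\|\cdot\|$ is the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $C$ is an absolute constant that may change between occurrences. A *contraction* is a matrix of spectral norm at most 1.

## 2. Orthogonal Parametrizations and Mass Production

- **OFT and BOFT** [Qiu et al., 2023; Liu et al., 2024] use one or a few sparse orthogonal factors.
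  *Limitation:* they reach only a low-dimensional subset of $O(d)$.
- **Givens elimination** [Sameh and Kuck, 1978; Reck et al., 1994] reaches all of $O(d)$.
  *Limitation:* applied to each copy separately, it uses about $kd^2/2$ rotations.
- **Rectangular matrix multiplication** [Coppersmith, 1982] handles polynomially many vectors in nearly quadratic time.
  *Limitation:* its steps are not orthogonal, and it uses extra coordinates.
- **Mass production theorems** are the closest statements to ours. Uhlig [1974] evaluates many copies of a Boolean function at the worst-case cost of one. Kretschmer [2022] does the same, up to a constant, for $2^{o(n/\log n)}$ copies of an $n$-qubit unitary.
  *Limitation:* the latter result concerns tensor powers and qubit gates. A single qubit gate moves many coordinates, so it does not bound the number of plane rotations for a direct sum.

We use elimination in the following standard form. A *$b$-layer* is an orthogonal matrix that is block-diagonal for some partition of the coordinates into sets of size at most $b$. The *pattern* of a product of layers and permutations is its list of partitions and permutations.

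**Lemma 1.** *Let $b\ge2$.*

*(a) Every matrix in $O(n)$ is a product of $C\lceil n/b\rceil$ $b$-layers, in a fixed pattern.*

*(b) If $n/2\le b\le n$, it is also a product of $C$ orthogonal matrices, each acting on a fixed set of $b$ coordinates.*

*Proof.* Split the coordinates into $\nu$ groups of size $\lfloor b/2\rfloor$, the last possibly smaller. For $i>j$, annihilate block $(i,j)$ at time $\nu-i+2j-1$ by an orthogonal transformation of block rows $i-1$ and $i$. Simultaneous steps use disjoint rows, and earlier zeros are preserved. The result is orthogonal and block triangular, hence block-diagonal. This uses at most $2\nu$ layers. In case (b), $\nu$ is bounded. ∎

## 3. $\mathcal{GS}$-matrices with a Repeated Block

**Definition 1.** For $2\le b\le d$, let $L_b(d,k)$ be the least $L$ with the following property. There are permutation matrices $P_1,\dots,P_{L+1}$ of order $kd$ and block sizes at most $b$, all independent of $U$, such that every $U\in O(d)$ admits a factorization
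$$U\otimes I_k=P_{L+1}B_LP_L\cdots B_1P_1,$$
where each $B_i$ is block-diagonal with orthogonal blocks of those sizes.

A product of $L$ $b$-layers and any number of permutations has this form. Lemma 1 gives $L_b(d,k)\le Cd/b$. In the other direction, each factor has at most $kd(b-1)/2$ parameters, while $O(d)$ has dimension $d(d-1)/2$. Therefore
$$L_b(d,k)\ \ge\ \frac{d-1}{k(b-1)}. \tag{1}$$
There are finitely many patterns of each length, so (1) holds even if the pattern may depend on $U$.

**Question.** The two bounds differ by a factor of order $k$. Which one is right?

**Answer.** The lower bound is, for polynomially many copies. To attain it, the factors mix different copies and later separate them again.

**Theorem 1.** *If $2\le b\le d$ and $1\le k\le(d/b)^{1/60}$, then*
$$\frac{d-1}{k(b-1)}\ \le\ L_b(d,k)\ \le\ C\,\frac{d}{kb}.$$
*Moreover, for $U\in SO(d)$ and $k\le d^{1/60}$, the matrix $U\otimes I_k$ is a product of $O(d^2)$ rotations in coordinate planes of $\mathbb R^{kd}$.*

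**Theorem 2.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever $2\le b\le d$ and $k\ge(d/b)^{C_\varepsilon}$,*
$$L_b(d,k)\le C_\varepsilon\,(d/b)^{2/3+\varepsilon}.$$

Both theorems are proved in Section 5, using the result of the next section.

## 4. Orthogonal $\mathcal{GS}$-matrices from Multiplication Schemes

**Definition 2.** An *$(N,k)$-scheme* of rank $R$, depth $\ell$, block size $s$ and growth $\gamma$ is a real identity
$$A\otimes I_k=Y\operatorname{diag}\big(\langle a_1,A\rangle,\dots,\langle a_R,A\rangle\big)X\qquad\text{for all }A\in\mathbb R^{N\times N} \tag{2}$$
with two properties:

- $\|a_g\|_F\le\gamma$ for every $g$.
- Each of $X$ and $Y$ is a product of $\ell$ contractions with at most $R$ rows and columns. Up to row and column permutations, each contraction is block-diagonal with rectangular blocks of at most $s$ rows and $s$ columns.

After rescaling, every bilinear algorithm is a scheme with $\ell=1$ and $s=R$. The parameter $\gamma$ plays the role of the growth factors used in stability analysis [Bini and Lotti, 1980]. Taking $A=I$ shows that $R\ge kN$.

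For an $Nm\times Nm$ matrix $E$ with $m\times m$ blocks $E^{(i,j)}$, put $a_g(E)=\sum_{i,j}(a_g)_{ij}E^{(i,j)}$. By linearity, up to a fixed reordering of coordinates,
$$E\otimes I_k=(Y\otimes I_m)\operatorname{diag}\big(a_1(E),\dots,a_R(E)\big)(X\otimes I_m). \tag{3}$$
We also have
$$\|a_g(E)\|\le\gamma\|E\|_F,\qquad \|a_g(E)\|\le\gamma\sqrt N\,\|E\|. \tag{4}$$
The first bound is Cauchy–Schwarz. For the second, expand $a_g$ by its SVD and note that its singular values sum to at most $\gamma\sqrt N$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose an $(N,k)$-scheme has parameters $R,\ell,s,\gamma$, where $N\ge2$ and $\gamma\ge N^{3/2}$. If $b\ge2$ and*
$$d\ \ge\ C\gamma^2\big(b+s+\log(\gamma R)\big), \tag{5}$$
*then for every $k'\ge k$,*
$$L_b(d,k')\ \le\ C\,\ell^2\,\frac{R}{kN^2}\cdot\frac db .$$

**Remark.** The ratio $R/(kN^2)$ is the cost of the scheme relative to the classical algorithm. The growth $\gamma$ affects only the threshold (5). Since $\gamma$ is an upper bound, it can always be increased to $N^{3/2}$.

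The proof has two parts. We first show that a scheme can be run exactly by orthogonal layers when its target is close to the identity. We then split an arbitrary $U$ into such targets while keeping the total number of parameters $O(d^2)$.

For a square matrix $\Theta$, write
$$\operatorname{Rot}(\Theta)=\exp\begin{pmatrix}0&-\Theta^\top\\ \Theta&0\end{pmatrix}
=\begin{pmatrix}\cos\sqrt{\Theta^\top\Theta}&-(\sin\Theta)^\top\\ \sin\Theta&\cos\sqrt{\Theta\Theta^\top}\end{pmatrix}.$$
Odd functions such as $\sin$ and $\tan$ are applied to singular values: $f(V\Sigma W^\top)=Vf(\Sigma)W^\top$. With $J=\operatorname{diag}(I,-I)$ we have $J\operatorname{Rot}(\Theta)J=\operatorname{Rot}(-\Theta)=\operatorname{Rot}(\Theta)^\top$.

### 4.1 Copies of one small rotation

The next lemma combines the dilation of Halmos [1950] with the oblivious amplitude amplification of Berry et al. [2014]. Yuan, Zi and Zhang [2026] use a related argument to make approximate quantum circuits exact.

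**Lemma 2.** *Let $Q$ be orthogonal and suppose $\frac12Q=A_p\cdots A_1$. Here each $A_i\in\mathbb R^{n_i\times n_{i-1}}$ is a contraction that is block-diagonal up to permutations, with blocks of at most $m$ rows and columns. Put $w=n_0+\dots+n_p$. Then some matrix $Q\oplus W\in O(w)$ is a product of $3p$ $(2m)$-layers and permutations. The pattern depends only on the block structures of the $A_i$.*

*Proof.* Divide the $w$ coordinates into registers of sizes $n_0,\dots,n_p$. At step $i$, apply to registers $i-1$ and $i$ the $(2m)$-layer
$$\begin{pmatrix}(I-A_i^\top A_i)^{1/2}&-A_i^\top\\ A_i&(I-A_iA_i^\top)^{1/2}\end{pmatrix}.$$
After step $p$, exchange registers $0$ and $p$. The resulting orthogonal matrix $V$ has leading block $A=\frac12Q$.

Let $\Pi$ project onto register $0$, and let $S=I-2\Pi$. Then
$$VSV^\top SV=V-2\Pi V-2V\Pi+4V\Pi V^\top\Pi V.$$
Its leading block is $-3A+4AA^\top A=-Q$. An orthogonal matrix whose leading block is orthogonal is block-diagonal, so $-VSV^\top SV=Q\oplus W$. The signs are absorbed into neighbouring layers. ∎

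Fix a scheme and an integer $m\ge\max(s,3)$, and put $r=Nm$. Call $\Theta\in\mathbb R^{r\times r}$ *admissible* if the four $r\times r$ blocks $E_{ij}$ of $\operatorname{Rot}(\Theta/2)-I$ satisfy $\|a_g(E_{ij})\|\le\frac12$ for all $g$.

**Lemma 3.** *If $\Theta$ is admissible, then $(\operatorname{Rot}(\Theta)\otimes I_k)\oplus I$, on $w\le36\ell Rm$ coordinates, is a product of $C\ell$ $(2m)$-layers and permutations. Neither $w$ nor the pattern depends on $\Theta$.*

*Proof.* Let $H=\operatorname{Rot}(\Theta/2)$. Write the input as $(x_1,x_2)$ with $x_j\in\mathbb R^{rk}$, and apply three stages.

1. Send each $x_j$ to three branches with weights $1/\sqrt2,\ 1/2,\ 1/2$. This is an isometry with $3\times1$ blocks.
2. Leave the first branch unchanged. Apply $2E_{1j}\otimes I_k$ and $2E_{2j}\otimes I_k$ to the other two. By (3) and admissibility, this is a product of $2\ell+1$ contractions with blocks at most $m\times m$.
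3. Form output $i$ from the unchanged branch of $x_i$ and the branches of $E_{i1},E_{i2}$, again with weights $1/\sqrt2,\ 1/2,\ 1/2$.

Output $i$ equals $\frac12x_i+\frac12\sum_j(E_{ij}\otimes I_k)x_j$. We have thus written $\frac12H\otimes I_k$ as a product of $2\ell+3$ contractions. Since $rk\le Rm$, every dimension is at most $6Rm$. Lemma 2 gives $G=(H\otimes I_k)\oplus W$ on at most $6Rm(2\ell+4)\le36\ell Rm$ coordinates.

A commutator removes $W$, much as borrowed bits are restored in reversible circuits [Barenco et al., 1995]. With $\widetilde J=(J\otimes I_k)\oplus I$,
$$G\widetilde JG^\top\widetilde J=(HJH^\top J\otimes I_k)\oplus WW^\top=(H^2\otimes I_k)\oplus I.\qquad∎$$

The additional coordinates in Lemma 3 may hold arbitrary values, and those values are restored. They can therefore be borrowed from other parts of the input.

### 4.2 Splitting an orthogonal matrix into small rotations

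Subdividing each rotation of an ordinary QR factorization would make it admissible, but would multiply the number of rotations. We use randomization to avoid this loss.

**Lemma 4.** *Let $O$ be Haar distributed on $SO(n)$, $n\ge3$. Suppose $F:SO(n)\to\mathbb R^{p\times p}$ has mean zero and $\|F(O)-F(O')\|\le\lambda\|O-O'\|_F$. Then $\|F(O)\|\le C\lambda\sqrt{p/n}$ with probability at least $1-e^{-10p}$.*

*Proof.* A real $\lambda$-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $\exp(-(n-2)t^2/(24\lambda^2))$ [Meckes, 2019, Theorem 5.17]. Apply this to $x^\top F(O)y$, where $x,y$ range over a $1/4$-net of the unit sphere with at most $9^p$ points. The norm of $F(O)$ is at most twice the largest of these values. A union bound finishes the proof. ∎

Divide $hr$ coordinates into $h$ groups of size $r=Nm$. A *round* applies matrices $\operatorname{Rot}(\Theta)$, $\Theta\in\mathbb R^{r\times r}$, to disjoint pairs of groups.

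**Lemma 5.** *Let $h\ge2$ be a power of two and let $m\ge\max(3,\log(hR))$. Every $U\in O(hr)$ is a product of $Ch$ rounds and one orthogonal block-diagonal matrix with $r\times r$ blocks. The order of the factors and the pairs in each round are independent of $U$. Each $\Theta$ that occurs satisfies, with $S=\sin(\Theta/2)$,*
$$\|\Theta\|\le\frac C{\sqrt h},\qquad \|a_g(S)\|,\ \|a_g(S^\top)\|\le\frac{C\gamma}{\sqrt{hN}}\quad\text{for all }g. \tag{6}$$

*Proof.* The main step is the following statement.

**Claim.** Let $1\le\nu\le h/2$ and $n=\nu r$. Let $\Phi$ be a random $n\times n$ matrix with $\|\Phi\|\le\pi/2$, whose law is invariant under left multiplication by $SO(n)$. With probability greater than $1/2$, $\operatorname{Rot}(\Phi)$ is a product of at most $8\sqrt{h\nu}$ rounds that satisfy (6) and have fixed pairs.

*Step 1: reduction to a subspace.* Put $q=\lceil\sqrt{h/\nu}\rceil$ and $T=\tan(\Phi/2q)$. Then $\|T\|\le\tan(\pi/4q)\le1/q$, and the law of $T$ is left invariant.

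Suppose an orthogonal matrix $G$ maps $\mathbb R^n\oplus0$ onto the graph of $T$. Then $GJG^\top$ is the reflection fixing that graph, whatever $G$ is. One such matrix is $\operatorname{Rot}(\Phi/2q)$. Consequently, for every such $G$,
$$\operatorname{Rot}(\Phi)=(GJG^\top J)^q. \tag{7}$$

*Step 2: construction of $G$.* Regard $T$ as a $\nu\times\nu$ array of $r\times r$ blocks. We eliminate its block rows $T_1,\dots,T_\nu$ in turn from the matrix $\binom IT$, keeping the upper half block upper triangular.

Just before row $i$ is treated, the upper half $\Delta$ satisfies
$$\Delta^\top\Delta=I+T_{<i}^\top T_{<i}, \tag{8}$$
because orthogonal transformations preserve Gram matrices. Write $T_i\Delta^{-1}=\xi=(\xi_1,\dots,\xi_\nu)$, so that $\binom{\Delta}{T_i}=\binom I\xi\Delta$. It suffices to eliminate $\xi$ from $\binom I\xi$.

Set $\Gamma_1=I$. For $j=1,\dots,\nu$ define
$$\Theta_{ij}=\arctan(\Gamma_j\xi_j),\qquad \Gamma_{j+1}=\cos\Big(\sqrt{\Theta_{ij}\Theta_{ij}^\top}\Big)\,\Gamma_j,$$
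and apply $\operatorname{Rot}(\Theta_{ij})^\top$ to upper row $j$ and lower row $i$. By induction, the lower row just before this step is $\Gamma_j(0,\dots,0,\xi_j,\dots,\xi_\nu)$, and upper row $j$ is still the $j$-th block row of $I$. The step annihilates block $j$ of the lower row and leaves the upper half triangular.

Let $G^\top$ be the product of all these steps. Then $G$ maps $\mathbb R^n\oplus0$ onto the graph of $T$. Performing step $(i,j)$ at time $i+j$ preserves the order of any two steps that share a row. Hence $G$ is a product of $2\nu-1$ rounds.

Each step joins an upper group to a lower group, so conjugation by $J$ only changes the sign of its angle matrix. By (7), $\operatorname{Rot}(\Phi)$ is a product of $2q(2\nu-1)\le8\sqrt{h\nu}$ rounds with angle matrices $\pm\Theta_{ij}$.

*Step 3: the angles are small.* Let $M=T_{<i,<j}$. By (8), block column $j$ of $\Delta^{-1}$ is
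$$\begin{pmatrix}-(I+M^\top M)^{-1}M^\top T_{<i,j}\\ I\\ 0\end{pmatrix}\Delta_{jj}^{-1}.$$
Thus $\xi_j=F_{ij}(T)\Delta_{jj}^{-1}$, where
$$F_{ij}(T)=T_{ij}-T_{i,<j}(I+M^\top M)^{-1}M^\top T_{<i,j}.$$
The second term is absent if $i=1$ or $j=1$. Since $\|\Delta_{jj}^{-1}\|\le\|\Delta^{-1}\|\le1$ and $\|\Gamma_j\|\le1$, we obtain $\|\Theta_{ij}\|\le\|F_{ij}(T)\|$.

On contractions $T$, the four factors of the second term have norm at most 1. Their Lipschitz constants in the Frobenius norm are at most $1,2,1,1$. So $F_{ij}$ is $6$-Lipschitz there, and for fixed $T$ the map $O\mapsto F_{ij}(OT)$ is $(6/q)$-Lipschitz on $SO(n)$.

This map has mean zero. Indeed, multiplying block row $i$ by $V\in SO(r)$ multiplies $F_{ij}$ on the left by $V$, and $V$ averages to zero. Left invariance and Lemma 4 now give
$$\|\Theta_{ij}\|\le\frac Cq\sqrt{\frac rn}\le\frac C{\sqrt h},$$
except with probability at most $e^{-10m}$.

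*Step 4: the forms $a_g$ are small.* Multiplying block row $i$ of $T$ by $V\in SO(r)$ leaves the matrix $\Delta$ in (8) unchanged. By induction on $j$, it replaces $\xi_j,\Gamma_j,\Theta_{ij}$ by $V\xi_j,\ V\Gamma_jV^\top,\ V\Theta_{ij}$. Hence $S=\sin(\Theta_{ij}/2)$ has the same law as $VS$, where $V$ is an independent Haar matrix in $SO(r)$.

Fix $S$ with $\|S\|\le C/\sqrt h$. By (4), the maps $V\mapsto a_g(VS)$ and $V\mapsto a_g((VS)^\top)$ are $(C\gamma/\sqrt h)$-Lipschitz. They have mean zero and take values in $\mathbb R^{m\times m}$. Lemma 4 bounds each by
$$\frac{C\gamma}{\sqrt h}\sqrt{\frac mr}=\frac{C\gamma}{\sqrt{hN}},$$
except with probability at most $e^{-10m}$.

The total failure probability is at most $\nu^2(1+2R)e^{-10m}\le e^{-8m}<1/2$. This proves the Claim.

*Step 5: an arbitrary matrix.* Let $H$ be Haar distributed on $O(2n)$. Its diagonal $n\times n$ blocks are almost surely invertible. The cosine–sine decomposition then gives
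$$H=\operatorname{diag}(K_1,K_2)\operatorname{Rot}(\Phi),\qquad\|\Phi\|<\pi/2 .$$
This factorization is unique, since $K_1,K_2$ are the polar factors of the diagonal blocks. Conjugating $H$ by $\operatorname{diag}(I,O)$ replaces $\Phi$ by $O\Phi$. The Claim therefore applies to $\Phi$.

For a fixed $U\in O(2n)$, both $H$ and $HU$ are Haar distributed. So for some $H$ the conclusion of the Claim holds for both. Write $H=K'\operatorname{Rot}(\Phi')$ and $HU=K''\operatorname{Rot}(\Phi'')$. Then
$$U=\operatorname{Rot}(\Phi')^\top\,(K'^\top K'')\,\operatorname{Rot}(\Phi'').$$
The middle factor is block-diagonal with two blocks in $O(n)$. Treat these two blocks in parallel in the same way, and continue until the blocks have size $r$. The total number of rounds is at most
$$\sum_{\nu=1,2,4,\dots,h/2}16\sqrt{h\nu}\le Ch.\qquad∎$$

### 4.3 Proof of Theorem 3

Any $k'\ge k$ is a sum of integers in $[k,2k)$, and the corresponding groups of copies can be treated in parallel. Each group has a scheme of rank $2R$: place two copies of the given scheme side by side and delete the unused inputs and outputs. So we may assume $k'=k$. We may also assume $\ell^2R\le kN^2$, since otherwise Lemma 1(a) suffices.

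*Parameters.* Let $K$ be a large absolute constant. Choose a power of two $h$ with $K\gamma^2\le hN<2K\gamma^2$, and set
$$m=\lfloor d/(hN)\rfloor,\qquad r=Nm,\qquad d'=hr.$$
If the constant in (5) is large enough, then $m\ge\max(b,s,3,\log(hR))$ and $d/2\le d'\le d$. By Lemma 1(b), it is enough to treat $U\in O(d')$.

*Admissibility.* Factor $U$ by Lemma 5. The off-diagonal blocks $E$ of $\operatorname{Rot}(\Theta/2)-I$ satisfy $\|a_g(E)\|\le C/\sqrt K$ by (6). Its diagonal blocks have norm at most $\|\Theta\|^2/8\le C/h$. For these, (4) gives
$$\|a_g(E)\|\le\frac{C\gamma\sqrt N}{h}\le\frac{CN^{3/2}}{K\gamma}\le\frac CK .$$
Thus every $\Theta$ is admissible once $K$ is large enough.

*Scheduling.* The $k$ copies of one rotation can be executed by Lemma 3 on
$$w\le36\ell Rm\le36kN^2m\le kd'$$
coordinates, where we used $hN\ge KN^3$. We execute up to $\lfloor kd'/w\rfloor$ rotations of a round at once. To do so, assign them disjoint sets of $w$ coordinates, each containing the $2rk$ coordinates on which its rotation acts. The remaining coordinates in each set are borrowed and restored.

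A round contains at most $h/2$ rotations. Since $R\ge kN$, it needs at most
$$\Big\lceil\frac{hw}{kd'}\Big\rceil\le\frac{C\ell R}{kN}$$
batches. A batch consists of $C\ell$ $(2m)$-layers, hence of $C\ell m/b$ $b$-layers by Lemma 1(a). All rounds together use at most
$$Ch\cdot\frac{\ell R}{kN}\cdot\frac{\ell m}{b}=C\ell^2\,\frac R{kN^2}\cdot\frac{d'}b$$
layers.

The remaining block-diagonal factor needs $CNm/b\le Chm/b$ layers, which is within the same bound. None of the patterns depends on $U$. ∎

## 5. Choosing the Scheme

### 5.1 Few copies

We use the ten-multiplication identity of Schönhage [1981]. Restricting a tensor power to one type of block goes back to Coppersmith [1982]. The version below, in which unnecessary products are discarded, follows the approach of Alman and Vassilevska Williams [2026]; see also [Thin, 2026] on the rank of thin products. We claim no new rank bound. We give the details because we need to control the growth.

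**Proposition 1.** *For every $j\ge1$ there is an $(N,4^j)$-scheme with*
$$2\le N\le2^{21j},\qquad R\le10N^2,\qquad\ell=1,\qquad s=R,\qquad\gamma=2^{39j}.$$

*Proof.* Let $u,v\in\mathbb R^3$, $a\in\mathbb R^{3\times3}$ and $z\in\mathbb R$. Let $x,y$ lie in the four-dimensional space of $3\times3$ matrices with zero row and column sums. Then
$$\begin{aligned}
&\sum_{\alpha,\beta}(a_{\alpha\beta}+z)(u_\beta+x_{\alpha\beta})(v_\alpha+y_{\alpha\beta})-z\Big(\sum_\beta u_\beta\Big)\Big(\sum_\alpha v_\alpha\Big)\\
&\qquad=\sum_{\alpha,\beta}a_{\alpha\beta}(u_\beta+x_{\alpha\beta})(v_\alpha+y_{\alpha\beta})+z\langle x,y\rangle .
\end{aligned}\tag{9}$$
The left side is a sum of ten products. Call the last one *special*.

The map sending $(u,x)$ to its ten linear forms has norm at most $\sqrt6$, because the squares of these forms sum to $3|u|^2+\|x\|_F^2+(\sum_\beta u_\beta)^2$. The same holds for $(v,y)$. Each linear form in $(a,z)$ has norm at most $\sqrt2$.

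Take the $M$-th tensor power of (9), with $M=11j$. Its three sets of variables split into blocks indexed by subsets $Z,S,S'\subseteq\{1,\dots,M\}$, which record the positions of $z$, $x$ and $y$ respectively. On the right side of (9), $z$ occurs only together with $x$ and $y$. So a triple of blocks contributes only if $Z\subseteq S\cap S'$.

Set all variables to zero except those with $|Z|=|S|=|S'|=j$. Only the triples with $Z=S=S'$ remain. In orthonormal bases, the trilinear form now represents
$$\bigoplus_{|Z|=j}A_Z\otimes I_{4^j},$$
with $p=\binom Mj$ independent matrices $A_Z$ of order $q=3^{10j}$.

The coefficient of the special product involves only $z$. Hence every product in the tensor power with more than $j$ special positions now vanishes. The number of remaining products is at most
$$\sum_{i\le j}\binom Mi9^{M-i}\le10\binom Mj9^{M-j}=10pq^2,$$
because the ratio of term $i-1$ to term $i$ is $9i/(M-i+1)<9/10$.

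Put $N=pq$. Split an $N\times N$ matrix into $p$ cyclic block diagonals, each made of $p$ blocks of order $q$, and apply the construction to each diagonal. The rank is at most $10p^2q^2=10N^2$.

The resulting $X$ and $Y$ have norm at most $\sqrt p\,6^{M/2}$. After scaling them to contractions, the coefficient norms are at most $p\,6^M2^{M/2}=p\,72^{11j/2}$. Finally, $p\le(11e)^j\le2^{5j}$, $3^{10}\le2^{16}$ and $72^{11/2}\le2^{34}$. ∎

**Proof of Theorem 1.** The lower bound is (1). The scheme of Proposition 1 has $\gamma\ge N^{3/2}$, $\gamma^2=2^{78j}$ and $s\le10\cdot2^{42j}$. So (5) holds whenever $d/b\ge C_1(4^j)^{60}$, for an absolute constant $C_1\ge1$.

Choose the largest $j\ge1$ with $C_1(4^j)^{60}\le k^{60}$. If there is none, $k$ is bounded and Lemma 1(a) suffices. Otherwise $4^j\le k\le C4^j$, and Theorem 3 gives
$$L_b(d,k)\le\frac{Cd}{4^jb}\le\frac{Cd}{kb}.$$

For the last statement take $b=2$. Splitting the copies into a bounded number of groups, we may assume $k\le(d/2)^{1/60}$. The factorization then has $O(d^2)$ blocks, each a plane rotation up to signs. Conjugation by a signed permutation sends a plane rotation to a plane rotation, so all signs and permutations can be moved to one end. The signed permutation collected there has determinant 1. It is a product of $O(kd)$ rotations by multiples of $\pi/2$. ∎

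### 5.2 Many copies

It is known that the cost per vector becomes almost linear for very wide products [Lotti and Romani, 1983]. Theorem 2 needs such a scheme with small growth. We obtain one from the product rule for derivatives. The use of a large auxiliary space to lower an amortized cost is in the spirit of Potechin [2017].

**Proposition 2.** *There is an absolute constant $C_0\ge1$ such that for each $N\ge2$ and some $k=k(N)$ there is an $(N,k)$-scheme with*
$$R\le C_0Nk,\qquad\ell=1,\qquad s=R,\qquad\gamma=C_0N^{3/2}.$$

*Proof.* Put $D=N^2$, and let $Z$ be an $N\times N$ matrix of independent standard complex Gaussians. Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ in its entries, with $\langle f,g\rangle=\mathbb E\,\overline{f(Z)}g(Z)$. For real $A$, the adjoint of multiplication by $\lambda_A(Z)=\sum A_{\alpha\beta}Z_{\alpha\beta}$ is
$$\partial_A=\sum A_{\alpha\beta}\,\partial/\partial Z_{\alpha\beta}.$$

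Write $M=\dim\mathcal P_D$. From $\dim\mathcal P_j=\binom{D+j-1}j$ we get $\dim\mathcal P_{D-1}\le M$ and $\dim\mathcal P_{D+1}\le2M$. Let $\sigma$ be the uniform probability measure on the sphere $\|Z\|_F=1$. For $f\in\mathcal P_j$,
$$\|f\|^2=c_j\int|f|^2d\sigma,\qquad c_j=\mathbb E\|Z\|_F^{2j},\qquad c_{j+1}/c_j=D+j .$$

*Diagonalizing $\partial_A$.* We use the following theorem of Batson, Spielman and Srivastava [2012]. If finitely many real vectors satisfy $\sum v_iv_i^\top=I_n$, there are weights $w_i\ge0$, at most $4n$ of them nonzero, with $I\preceq\sum w_iv_iv_i^\top\preceq9I$.

The real and imaginary parts of the polynomials of degrees $D-1$, $D$ and $D+1$ span a space of dimension at most $8M$ in $L^2(\sigma)$. By Carathéodory's theorem, some finitely supported measure on the sphere induces the same inner product on this space. Applying the theorem above, we get $K\le32M$ points $Z_g$ on the sphere and weights $w_g$ such that the maps
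$$\mathcal E_jf=\big(\sqrt{c_jw_g}\,f(Z_g)\big)_{g\le K},\qquad j\in\{D-1,D,D+1\},$$
are injective with singular values in $[1,3]$.

For $j\in\{D-1,D\}$, multiplication by $\lambda_A$ on $\mathcal P_j$ therefore equals
$$\sqrt{D+j}\;\mathcal E_{j+1}^{+}\operatorname{diag}\big(\lambda_A(Z_g)\big)\,\mathcal E_j,$$
where $^+$ denotes the pseudoinverse. Take adjoints. On each of $\mathcal P_D$ and $\mathcal P_{D+1}$, the operator $\partial_A$ is a diagonal matrix of order $K$ between two fixed contractions. The diagonal entries are linear forms in $A$ of norm at most $3\sqrt2\,N$.

*Choosing the copies.* Consider the quadratic form $\tau(f)=\mathbb E\|Z\|^2|f(Z)|^2$ on $\mathcal P_D$. For an orthonormal basis $(f_i)$ we have $\sum_i|f_i(Z)|^2=\|Z\|_F^{2D}/D!$. The length and direction of $Z$ are independent, so
$$\frac{\operatorname{tr}\tau}{M}=\frac{c_{D+1}}{c_D}\cdot\frac{\mathbb E\|Z\|^2}{D}=2\,\mathbb E\|Z\|^2\le CN .$$
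The last step is the standard bound on the norm of a Gaussian matrix.

Let $\mathcal K$ be spanned by eigenvectors for the $k=\lceil M/2\rceil$ smallest eigenvalues of $\tau$. Then $\tau(f)\le CN\|f\|^2$ on $\mathcal K$. Let $\Pi$ be the orthogonal projection onto $\mathcal K^N$. For $f\in\mathcal K^N$ and $g\in\mathcal P_{D-1}^N$,
$$\|Zf\|\le C\sqrt N\,\|f\|,\qquad
|\langle f,Zg\rangle|\le\big(\mathbb E|Z^*f|^2\big)^{1/2}\|g\|\le C\sqrt N\,\|f\|\,\|g\|.$$
The second inequality says that $\|\Pi Zg\|\le C\sqrt N\|g\|$.

*The identity.* For $f\in\mathcal K^N$, the product rule gives
$$Af=\Pi\,\partial_A(Zf)-\Pi Z(\partial_Af).$$
Here $\partial_A$ acts on each of the $N$ components. Substituting its factorizations yields a complex identity of the form (2) with $2NK$ terms. After scaling $X$ and $Y$ to contractions, its coefficient norms are at most $CN^{3/2}$.

The left side of (2) is real. Taking real parts multiplies the number of terms by at most 4 and the growth by at most 4. The rank is thus at most $8NK\le512Nk$. ∎

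**Proof of Theorem 2.** Fix $N>2C_0$, and take the scheme of Proposition 2 with parameters $k_0,R,\gamma$. Its $t$-th tensor power is an $(N^t,k_0^t)$-scheme of rank $R^t$ and growth $\gamma^t$. Applying $X$ and $Y$ to one tensor factor at a time shows that it has depth $t$ and block size $R$.

Put $x=d/b$. Condition (5) holds if $x\ge C_N(2\gamma^2)^t$, where $C_N\ge1$ depends only on $N$. Take the largest such $t\ge1$. If there is none, $x$ is bounded and Lemma 1(a) suffices. For $k\ge k_0^t$, Theorem 3 gives
$$L_b(d,k)\le Ct^2\Big(\frac{C_0}N\Big)^tx\le C'_N\,x^{1-\theta},\qquad
\theta=\frac{\log(N/2C_0)}{\log(2C_0^2N^3)} .$$
As $N\to\infty$ we have $\theta\to1/3$, so we can fix $N$ with $\theta\ge1/3-\varepsilon$. Finally, $k_0^t\le x^{\log k_0/\log(2\gamma^2)}$, and this exponent depends only on $\varepsilon$. ∎

## 6. Applications

**Orthogonal convolutions.** A $1\times1$ convolution with $d$ channels on $k$ pixels has matrix $U\otimes I_k$. If the same orthogonal grouped layers are applied separately at each pixel, the parameter count requires at least $(d-1)/(b-1)$ layers to reach every $U$. Theorems 1 and 2 show that, in their ranges of $k$, this cost falls once shuffles may move entries between pixels. Every layer remains orthogonal, and the number of activations never grows.

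**Kronecker products.** Let $U\in SO(d)$ and $V\in SO(k)$, with $k\le d^{1/60}$. Then $U\otimes V=(U\otimes I_k)(I_d\otimes V)$ is a product of $O(d^2+dk^2)=O(d^2)$ rotations. This is within a constant factor of the dimension of the family.

**Linear optics.** Every unitary matrix can be written as $O_1\Lambda O_2$, with $O_1,O_2\in SO(d)$ and $\Lambda$ diagonal and unitary. Hence up to $d^{1/60}$ identical $d$-mode interferometers can be realized together by $O(d^2)$ beam splitters and phase shifters, with no ancillary modes, if any two modes may be coupled.

## 7. Limitations

The constants are large, and the permutations we construct are not all perfect shuffles. The blocks are obtained from $U$ by a preprocessing step whose cost is not counted. We do not claim that the exponents $1/60$ and $2/3$ are optimal. We also do not decide how many orthogonal factors a general orthogonal $\mathcal{GS}$-matrix needs.

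The last proposition shows that fast matrix multiplication is unavoidable here, and that well-conditioned parametrizations face a further limit.

**Proposition 3.** *Fix a pattern with $L$ factors and block sizes at most $b$ that represents every $U\otimes I_k$, $U\in O(d)$.*

*(a) Multiplying a square matrix of order $\lfloor d/2\rfloor$ by $k$ vectors has bilinear rank at most $Lkdb$.*

*(b) Suppose that near some point the factors can be chosen as differentiable functions of $U$, with $\|\mathrm dB_t\|_F\le\lambda\|\mathrm d(U\otimes I_k)\|_F$ for all $t$. Then $L\ge\lambda^{-1}\sqrt{(d-1)/(2b)}$.*

*Proof.* The factors can always be chosen as semialgebraic functions of $U$, and such functions are differentiable on a dense open set. At a point of differentiability, differentiate along $Ue^{\eta A}$ at $\eta=0$, for skew-symmetric $A$. This gives
$$A\otimes I_k=\sum_{t,\beta}V_{t\beta}\,\Omega_{t\beta}(A)\,V_{t\beta}^\top. \tag{10}$$
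Here $\beta$ runs over the blocks of factor $t$. The matrix $V_{t\beta}$ has $b_\beta\le b$ orthonormal columns and does not depend on $A$. The matrices $\Omega_{t\beta}(A)$ are the blocks of $B_t^\top\mathrm dB_t$, and are linear in $A$.

Each factor contributes $\sum_\beta b_\beta^2\le kdb$ rank-one terms. Restricting (10) to an off-diagonal block of $A$ proves (a).

For (b), let $A_1,\dots,A_D$ be an orthonormal basis of the skew-symmetric matrices, so $D=d(d-1)/2$. Pair (10) for $A=A_\mu$ with $A_\mu\otimes I_k$, and sum over $\mu$. Each entry of $V_{t\beta}^\top(A\otimes I_k)V_{t\beta}$ is a linear form in $A$ of norm at most 1. Cauchy–Schwarz therefore gives $kD\le L\sqrt{kdb}\cdot\lambda\sqrt{kD}$, which is the stated bound. ∎

In particular, extending Theorem 1 to $k=d$ with $b=2$ would give square matrix multiplication rank $O(d^2)$. Extending it to $k\gg\sqrt{d/b}$ would require factors that vary much faster than the matrix they represent.

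## Bibliography

N. Ailon. A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy. *Chicago J. Theoret. Comput. Sci.*, 2013.

N. Ailon. A lower bound for small Fourier components in orthogonal computation. arXiv:2612.26900, 2026.

A. Aliev and M. Rakhuba. Riemannian structure and optimization for a class of low-parametric orthogonal matrices. arXiv:2609.27982, 2026.

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

A. Barenco et al. Elementary gates for quantum computation. *Phys. Rev. A* 52, 1995.

J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

D. Berry, A. Childs, R. Cleve, R. Kothari and R. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. *STOC*, 2014.

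D. Bini and G. Lotti. Stability of fast algorithms for matrix multiplication. *Numer. Math.* 36, 1980.

D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.* 11, 1982.

M. Gorbunov, N. Yudin, V. Soboleva, A. Alanov, A. Naumov and M. Rakhuba. Group and Shuffle: Efficient structured orthogonal parametrization. arXiv:2406.10019, 2024.

P. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.* 2, 1950.

W. Kretschmer. Quantum mass production theorems. arXiv:2212.14399, 2022.

W. Liu et al. Parameter-efficient orthogonal finetuning via butterfly factorization. *ICLR*, 2024.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23, 1983.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

A. Potechin. A note on amortized branching program complexity. *CCC*, 2017.

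Z. Qiu et al. Controlling text-to-image diffusion by orthogonal finetuning. *NeurIPS*, 2023.

M. Reck, A. Zeilinger, H. Bernstein and P. Bertani. Experimental realization of any discrete unitary operator. *Phys. Rev. Lett.* 73, 1994.

A. Sameh and D. Kuck. On stable parallel linear system solvers. *J. ACM* 25, 1978.

A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.* 10, 1981.

[Thin, 2026] Optimal bilinear complexity for thin rectangular matrix multiplication. arXiv:2612.07975, 2026.

D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Math. Notes* 15, 1974.

P. Yuan, W. Zi and S. Zhang. Exact unitary synthesis: Simultaneously optimal in size and depth-ancilla tradeoff. arXiv:2610.07010, 2026.
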